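# Two Time Constants Suffice to Make Quantized Switching Control PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic methods produce controllers for incrementally stable switched systems as tables whose size is polynomial in the inverse of the precision $\varepsilon$. We ask whether memory and execution time can always both be made polylogarithmic in $1/\varepsilon$. For contracting switched affine systems and polytopic safe sets with rational data, we prove that this is possible if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. The obstruction occurs in very simple dynamics. For any two distinct time constants, we construct a fixed system of decoupled first-order lags with finitely many inputs, and a fixed polytope, for which every controller of precision $2^{-Ck}$ decides a PSPACE-complete problem on words of length $k$. Without any complexity assumption, decision trees and ordered decision diagrams for this system need $\varepsilon^{-\beta}$ nodes for some $\beta>0$. Another system of the same kind has an undecidable viability kernel. In contrast, for rational data and state matrix $I/q$ with $q\ge2$ an integer, one finite tree works at every precision. Our hard polytopes are specially designed. However, we also give a contracting switched affine system with bounded disturbances for which PSPACE-hardness holds on an open set of safe boxes.

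## 1. Introduction

Incrementally stable switched systems have approximately bisimilar symbolic models of any precision [1], from which safety and reachability controllers can be computed. Girard [2] showed that these controllers can be taken to depend only on a quantized state. He also used their non-determinism to store them as small trees, and in one example a table with about a million entries became a tree with 27 nodes. Later work used binary decision diagrams, symbolic regression [3] and learned decision trees [4]. Choosing the best determinization of a given table is NP-complete [3], and there are lower bounds on the size of abstractions [5]. These results do not exclude that every incrementally stable plant has a small and fast controller of some other form.

This paper settles that question for contracting affine systems, by proving it equivalent to a standard question of complexity theory. The main contribution (Theorem 2) concerns sampled systems
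$$x^+=Ax+b_p,\qquad p\in P,\quad P\text{ finite},$$
where $A$ is diagonal and its diagonal entries take two prescribed values $0<\mu<\lambda<1$. We show that keeping such a system in a fixed polytope, at precision $2^{-O(k)}$, can require solving any given problem in nondeterministic space $O(k)$. For rational data, the controllers of [2] can be evaluated in that same class (Theorem 1). We deduce the equivalence, unconditional lower bounds for trees and diagrams, and undecidability of exact synthesis (Theorems 3–5). These results do not extend to every single time constant (Theorem 6). The second contribution (Theorem 7) shows that, with disturbances and mode-dependent matrices, hardness can persist under all small perturbations of the bounds of a safe box.

Simulating stack machines by piecewise affine maps is classical [6, 7], and we use the usual encoding. The correspondence between precision and space is also known [8, 9], as is the use of $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$ to exclude succinct policies for factored decision processes [10]. Reachability is undecidable for linear systems whose input set is a finite union of affine subspaces [11], but the plants used there are not stable. Undecidability is also known for hybrid automata with clocks of two rates [12], for questions about attractors of affine contractions [13], and for discounted-sum automata whose discount factor varies with the transition [14].

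The plants of Theorem 2 have no expansion, no reset and no mode-dependent matrix, and each input carries a bounded number of bits. At precision $2^{-k}$ they forget their state after $O(k)$ steps, whereas the computations to be simulated last for exponentially many steps. The new ingredient is a way of forcing the controller to rewrite a fading state at full amplitude. It compares a fast register with two slow registers at two different times.

## 2. Controllers for Contracting Switched Systems

We first fix the notion of controller and the measure of its complexity, and then prove an upper bound.

### 2.1. Switched systems

We consider sampled switched affine systems
$$\Sigma:\quad x^+=A_px+b_p,\qquad x\in\mathbb R^n,\ p\in P,$$
with $P$ finite. The system is *contracting* if all $A_p$ have operator norm less than $1$ for a common norm. It is *rational* if all its coefficients are rational.

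**Definition 1.** Let $0<\mu<\lambda<1$. We call $\Sigma$ a *$(\lambda,\mu)$-system* if all $A_p$ equal one diagonal matrix $A$ with diagonal entries in $\{\lambda,\mu\}$.

Such a system is obtained by sampling $\dot x=Fx+F(A-I)^{-1}b_p$ with period $\tau$, where $F=\tau^{-1}\ln A$. This is a family of decoupled first-order lags with two time constants. It has $\|x-x'\|^2$ as a common incremental Lyapunov function in the sense of [1, 2].

All polytopes below are compact and convex. For $Y\subseteq\mathbb R^n$ and $\varepsilon\ge0$, let $\mathrm{Cont}_\varepsilon(Y)$ be the set of points whose closed Euclidean ball of radius $\varepsilon$ lies in $Y$. The *viability kernel* $\mathrm{Viab}(Y)$ is the set of initial states of infinite trajectories contained in $Y$.

### 2.2. Complete controllers

**Definition 2.** A controller $\mathcal C:\mathbb R^n\to P$ is *$\varepsilon$-complete* for the safe set $Y_S$ if every closed-loop trajectory starting in $\mathrm{Viab}(\mathrm{Cont}_\varepsilon(Y_S))$ remains in $Y_S$.

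For $Y_T\subseteq Y_S$, it is *$\varepsilon$-complete* for the reachability specification $(Y_S,Y_T)$ if the following holds. From every state from which $\mathrm{Cont}_\varepsilon(Y_T)$ can be reached within $\mathrm{Cont}_\varepsilon(Y_S)$, the closed loop reaches $Y_T$ within $Y_S$.

This is the kind of guarantee that approximate bisimulation provides. The definition does not prescribe how the controller is obtained.

The binary digits of a real number $a$ are the bits $\lfloor2^ja\rfloor\bmod2$, $j\in\mathbb Z$. A controller is *digital* if on $Y_S$ it is computed by a Boolean circuit from finitely many digits of the coordinates of the state. We write $\mathrm{size}(\varepsilon)$ for the least number of gates, inputs included, of a digital controller that is $\varepsilon$-complete for $Y_S$.

Circuit size measures memory and execution time together. A program with $S$ bits of storage, including its input, and running time $T$ gives a circuit of size polynomial in $S+T$. Conversely, a circuit can be stored and evaluated with polynomial overhead. Offline computation is not charged.

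We identify a language with its indicator function on binary words. We write $\mathrm{NLINSPACE}$ for nondeterministic linear space and $\mathrm{P/poly}$ for the languages with polynomial-size circuits. We use three standard facts:

- NLINSPACE is closed under complement [15, 16].
- NLINSPACE is contained in PSPACE [17].
- PSPACE equals alternating polynomial time [18].

### 2.3. An upper bound

The controller in the next result is essentially that of [2]. We repeat its construction in order to bound the resources needed to evaluate it.

**Theorem 1.** *Let $\Sigma$ be rational and contracting, and let $Y_S$ be a rational polytope. For every $k\ge1$ there is a $2^{-k}$-complete safety controller that depends on $O(k)$ digits of the state. The problem of deciding, from $k$ in unary and these digits, whether it selects a given mode is in NLINSPACE.*

**Proof.** By approximating the unit ball of a contraction norm, we find a norm $|\cdot|$ with a rational polytopic unit ball, and a rational $\rho<1$, such that $|A_px|\le\rho|x|$ and $|x|\le\|x\|_\infty$. Write $Y_S=\{x\mid c_i^\top x\le d_i\ \forall i\}$ with rational data and $\|c_i\|\ge1$. Put $\varepsilon=2^{-k}$ and
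$$Y'=\{x\mid c_i^\top x\le d_i-\varepsilon/2\ \ \forall i\}.$$
Let $h=2^{-k-k_0}$, with the constant integer $k_0$ chosen so that $|x|\le4h/(1-\rho)$ implies $|c_i^\top x|\le\varepsilon/2$ for all $i$. Put $r=3h/(1-\rho)$, $Q(x)=h\lfloor x/h\rfloor$ and $F_p(q)=Q(A_pq+b_p)$.

Let $Z$ be the set of points of $h\mathbb Z^n$ from which some infinite trajectory of the maps $F_p$ stays in $Y'$. Define
$$\mathcal K(q)=\{p\mid \exists q'\in Z:\ |q-q'|\le r,\ F_p(q')\in Z\}.$$
The controller selects the least element of $\mathcal K(Q(x))$, or a fixed mode if this set is empty.

Suppose that $p\in\mathcal K(Q(x))$, with witness $q'$. Then $|x-q'|\le r+h$, so $x\in Y_S$. Moreover,
$$|Q(A_px+b_p)-F_p(q')|\le2h+\rho(r+h)\le r.$$
Every point of $Z$ has a successor in $Z$, so $\mathcal K$ is non-empty at the next state too. Hence the closed loop is safe from $x$.

Now let $x\in\mathrm{Viab}(\mathrm{Cont}_\varepsilon(Y_S))$, and take a trajectory witnessing this. The trajectory of the $F_p$ from $Q(x)$ with the same modes stays within $h/(1-\rho)$ of it, and therefore in $Y'$. Thus $Q(x)\in Z$ and $\mathcal K(Q(x))\ne\emptyset$, which proves completeness.

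Finally, $Y'$ contains $2^{O(k)}$ lattice points. Membership in $Z$ is certified by guessing, step by step, a path in $Y'$ longer than this number. So each predicate $p\in\mathcal K(q)$ is in NLINSPACE, and so is any fixed Boolean combination of these predicates. ∎

## 3. Computation with Two Time Constants

In this section we show that the class in Theorem 1 cannot be reduced, even for $(\lambda,\mu)$-systems. Fix real numbers $0<\mu<\lambda<1$ and put
$$\omega=\frac\lambda\mu,\qquad\gamma=\frac{\ln(1/\lambda)}{\ln\omega},\qquad R=\lfloor\gamma\rfloor+1.$$

**Theorem 2.** *For every $\mathcal L\in\mathrm{NLINSPACE}$ there are a $(\lambda,\mu)$-system of dimension $30R+5$, two modes $p_0,p_1$, polytopes $Y_T\subseteq Y_S$, a power of two $B\ge8$ and a constant $C$ with the following property. For every $k\ge1$ and $w\in\{0,1\}^k$ there is a state $\xi(w)$ such that, for $\varepsilon=2^{-Ck}$:*

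1. *Some trajectory from $\xi(w)$ with first mode $p_{\mathcal L(w)}$ remains in $\mathrm{Cont}_\varepsilon(Y_S)$ forever and visits $\mathrm{Cont}_\varepsilon(Y_T)$.*
2. *Every infinite trajectory from $\xi(w)$ with any other first mode leaves $Y_S$ without having visited $Y_T$.*
3. *All coordinates of $\xi(w)$ depend only on $k$, except for one, which equals*
$$s(w)=\sum_{j=1}^k(4+2w_j)B^{-j}+2B^{-k-1}.\tag{1}$$

*If $\lambda$ and $\mu$ are rational, so are the system and the polytopes.*

Consequently, every $2^{-Ck}$-complete controller, for safety or for reachability, satisfies
$$\mathcal C(\xi(w))=p_{\mathcal L(w)}\qquad\text{for all }w\in\{0,1\}^k.\tag{2}$$
By (1), each $w_j$ is one binary digit of $\xi(w)$, and all other digits depend only on $k$. The rest of this section proves the theorem.

### 3.1. Stack machines and homogeneous tests

A *machine* is a finite directed graph acting on two stacks with symbols in $\{1,\dots,B/2-1\}$, where $B\ge8$ is a power of two. Each edge is labeled $\mathrm{push}_i(a)$, $\mathrm{pop}_i(a)$ or $\mathrm{skip}$. An edge $\mathrm{pop}_i(a)$ is *enabled* only if stack $i$ has top symbol $a$. The other edges are always enabled. There are three distinct special vertices $v_0,v_1,v_*$. The only edge leaving $v_*$ is a skip loop, called the *accepting loop*.

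On input $w\in\{0,1\}^k$, the first stack holds $2+w_1,\dots,2+w_k,1$ from top to bottom, and the second is empty. For $\iota\in\{0,1\}$, a *run from $(v_\iota,w)$* is a path from $v_\iota$ whose edges are enabled in turn.

For $\mathcal L\in\mathrm{NLINSPACE}$ there is a machine with the following property.

**(M)** On inputs of length $k$, stack heights are $O(k)$ and runs avoiding $v_*$ have length $2^{O(k)}$. Some run from $(v_\iota,w)$ reaches $v_*$ if and only if $\iota=\mathcal L(w)$.

To obtain it, take nondeterministic linear-space Turing machines for the complement of $\mathcal L$ and for $\mathcal L$. Add step counters so that all branches halt, and represent the tape by two stacks.

We encode a stack $a_1\dots a_h$, top first, by $s=\sum_j2a_jB^{-j}\in[0,1)$. The initial stacks then have codes $s(w)$ and $0$. For every symbol $a$,
$$Bs-2a\in[0,1)\ \text{ if the top symbol is }a,\qquad Bs-2a\notin[-1,2)\ \text{ otherwise}.\tag{3}$$
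The second case includes the empty stack. An enabled edge acts by $s_i'=m_is_i+o_i$. Here $(m_i,o_i)$ is $(1/B,2a/B)$ for $\mathrm{push}_i(a)$, is $(B,-2a)$ for $\mathrm{pop}_i(a)$, and is $(1,0)$ otherwise.

The plant will hold these codes only approximately, and only up to a positive factor.

**Definition 3.** A *record* is a vector $y=(u,z_1,z_2,r_1,r_2)\in\mathbb R^5$. It *represents* the stacks $(s_1,s_2)$ if $u>0$ and $|z_i-us_i|\le r_i$ for $i=1,2$.

Multiplying a record by a positive number does not change what it represents. The *test* of an edge $e$ consists of the following conditions on a pair of records $(y,y')$:
$$2u'\ge u,\tag{4}$$
$$r_i'\ge m_ir_i+|z_i'-m_iz_i-o_iu|+|u'-u|,\qquad i=1,2,\tag{5}$$
$$u\ge Br_i+\left|Bz_i-(2a+\tfrac12)u\right|\qquad\text{if }e\text{ is labeled }\mathrm{pop}_i(a).\tag{6}$$
Expanding the absolute values, we write the test as $\phi(y,y')\ge0$ for all $\phi$ in a finite set $\Phi_e$ of rational linear forms. As an exception, the accepting loop has $\Phi_e=\emptyset$.

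**Lemma 1.** *Let $e$ be an edge other than the accepting loop. If $y$ represents the current stacks and $(y,y')$ passes the test of $e$, then $e$ is enabled and $y'$ represents the resulting stacks.*

**Proof.** For a pop, (6) gives $|Bs_i-2a-\frac12|\le1$, so $e$ is enabled by (3). By (4), $u'>0$. Since $0\le s_i'<1$, (5) gives
$$|z_i'-u's_i'|\le|z_i'-m_iz_i-o_iu|+m_i|z_i-us_i|+|u-u'|\le r_i'.\qquad∎$$

Let $K\ge1$ be an integer and $\Theta\in\{1,2B\}$. A *$(K,\Theta)$-certificate* for an infinite run $e_0e_1\cdots$ on input $w$ is a sequence of records $y^t\in[0,1]^5$ such that $y^0=(1,s(w),0,0,0)$ and
$$\phi(y^t,y^{t+1})\ge2^{-K}\Theta^{-t}\qquad\text{for all }t\ge0,\ \phi\in\Phi_{e_t}.$$

**Lemma 2.**

*(a) Suppose a run reaches $v_*$ in $N$ steps with stack heights at most $H$, and then follows the accepting loop. It has a $(K,1)$-certificate whenever $2^K\ge4NB^{H+1}$.*

*(b) Every infinite run on an input of length $k$ has a $(K,2B)$-certificate whenever $2^K\ge8B^{k+3}$.*

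**Proof.** Let $\delta_t=2^{-K}\Theta^{-t}$. Let $s_i^t$ and $h_i^t$ be the code and the height of stack $i$ after $t$ steps. Put $y^t=(1,s_1^t,s_2^t,r_1^t,r_2^t)$, where $r_i^0=0$ and $r_i^{t+1}=m_ir_i^t+\delta_t$. In case (a), keep $y^t$ constant once $v_*$ is reached.

At step $t$ we have $m_i=B^{h_i^t-h_i^{t+1}}$. Hence, as long as the recursion is used,
$$r_i^t\le B^{h_i^t}r_i^t=\sum_{j<t}\delta_jB^{h_i^{j+1}}.$$
This is at most $2^{-K}NB^H$ in case (a). In case (b) it is at most $2^{1-K}B^{k+2}$, because $h_i^{j+1}\le k+j+2$. In both cases $r_i^t\le1/(4B)$. Therefore (4) holds with slack $1$, (5) with slack $\delta_t$, and (6) with slack at least $1/4\ge\delta_t$. ∎

### 3.2. The switched system

The system simulates $2R$ edges of the machine in each round. Its modes are organized by a finite graph of *locations*.

**Locations.** Let $c\in\mathbb Z/3\mathbb Z$, let $v$ be a vertex of the machine, and let $\pi$ be a path of $2R$ edges of the machine. The locations are $\mathsf I$ and all $\mathsf V(c,v)$, $\mathsf E(c,\pi)$, $\mathsf W(c,\pi)$, $\mathsf O(c,\pi)$. We call $c$ the *color*. The arcs are
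$$\mathsf I\to\mathsf V(0,v_\iota),\qquad\iota=0,1,$$
$$\mathsf V(c-1,\mathrm{start}\,\pi)\to\mathsf E(c,\pi)\to\mathsf W(c,\pi)\to\mathsf O(c,\pi)\to\mathsf V(c,\mathrm{end}\,\pi),$$
together with a loop at each location of type $\mathsf V$ or $\mathsf W$. We identify the locations with the integers $1,\dots,J$, giving the numbers $1,2,3$ to the locations $\mathsf V(c,v_*)$.

**State.** There are five scalar coordinates $\sigma,\hat\sigma,\zeta,f,g$. For each color $c$ there is also a *bank* of $2R$ *registers* $X_{c,1},\dots,X_{c,2R}\in\mathbb R^5$. We use $X_{c,0}$ as another name for $X_{c-1,2R}$. The dimension is $30R+5$.

**Modes.** Put $D=\lceil1/\mu\rceil$ and $\bar D=D/(1-\lambda)$. The two arcs leaving $\mathsf I$ are the modes $p_0,p_1$. Every other mode consists of one of the remaining arcs and a vector of *digits* in $\{0,\dots,D\}^{10R}$. A mode with arc $l\to l'$ acts on the scalar coordinates by
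$$\sigma^+=\lambda(\sigma-l)+l',\qquad\hat\sigma^+=\mu(\hat\sigma-l)+l',\qquad\zeta^+=\lambda(\zeta-l^2)+l'^2,$$
$$g^+=\lambda g,\qquad f^+=\mu f+\begin{cases}1&\text{if }l'\text{ has type }\mathsf E,\\0&\text{otherwise.}\end{cases}$$
It multiplies each register $X_{c,j}$ by $\lambda$ if $j$ is even and by $\mu$ if $j$ is odd. If $l$ has color $c$, it then adds its digit vector to bank $c+1$.

This is a $(\lambda,\mu)$-system. The interval $[0,\bar D]$ is invariant for $f$, for $g$ and for each register coordinate.

**Specification.** Let $\Lambda$ be an integer such that $|\phi|\le\Lambda-1$ on $[0,\bar D]^{10}$ for all forms $\phi$ in all tests. The polytope $Y_S$ is defined by
$$|\sigma-\hat\sigma|\le\tfrac12(\lambda-\mu),\qquad g\le f,\qquad\|x\|_\infty\le\bar D+J^2+1,\tag{7}$$
and by the inequalities
$$\phi(X_{c,j-1},X_{c,j})+\Lambda\,(\zeta-2l\sigma+l^2)\ge0.\tag{8}$$
There is one inequality (8) for each $c$, each $\pi$, each $j\in\{1,\dots,2R\}$ and each form $\phi$ in the test of the $j$-th edge of $\pi$. In it, $l=\mathsf E(c,\pi)$ if $j$ is even and $l=\mathsf O(c,\pi)$ if $j$ is odd. The target is $Y_T=Y_S\cap\{\sigma\le7/2\}$.

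A state is *at location $l_0$* if $(\sigma,\hat\sigma,\zeta)=(l_0,l_0,l_0^2)$. The bracket in (8) then equals $(l_0-l)^2$. So (8) is the inequality $\phi\ge0$ when $l_0=l$. At every other location it holds with slack at least $1$, since the register coordinates lie in $[0,\bar D]$.

**Initial states.** For $g_0\in(0,1]$, let $\xi(w,g_0)$ be the state at location $\mathsf I$ with $f=1$, $g=g_0$, $X_{0,2R}=(1,s(w),0,0,0)$, and all other registers zero.

### 3.3. From safe trajectories to runs

**Lemma 3.** *Consider a trajectory from $\xi(w,g_0)$. Unless its first mode is $p_0$ or $p_1$, it leaves $Y_S$ at once. Suppose that its first mode is $p_\iota$.*

*(a) If it reaches $Y_T$ within $Y_S$, then some run from $(v_\iota,w)$ reaches $v_*$.*

*(b) If it remains in $Y_S$ forever, then there is an infinite run from $(v_\iota,w)$.*

**Proof.** Apply a mode with arc $l\to l'$ at location $l_0$. Then $\sigma^+-\hat\sigma^+=(\lambda-\mu)(l_0-l)$. By (7), remaining in $Y_S$ requires $l=l_0$, and the next state is then at $l'$. Thus, as long as it is safe, the trajectory follows the arcs. This proves the first assertion. We now consider only the part of the trajectory before it leaves $Y_S$.

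Let $T_0=0$, and let $T_i$ be the time of the $i$-th visit to a location of type $\mathsf E$. This location is $\mathsf E(i,\pi_i)$, with colors read modulo $3$, and $\pi_1\pi_2\cdots$ is a path from $v_\iota$. Let $T_i'$ be the time of the subsequent visit to $\mathsf O(i,\pi_i)$. Whenever these times exist, $T_i<T_i'<T_{i+1}$.

From time $T_i$ until time $T_{i+2}$, bank $i$ receives no digits. During this period its registers are only multiplied by positive numbers, so what they represent does not change. In particular, this applies to all of $X_{i,0},\dots,X_{i,2R}$ on $[T_i,T_i']$, since $X_{i,0}$ belongs to bank $i-1$.

By (8), the pair $(X_{i,j-1},X_{i,j})$ passes the test of the $j$-th edge of $\pi_i$. It does so at time $T_i$ if $j$ is even, and at time $T_i'$ if $j$ is odd. The register $X_{1,0}$ represents the initial stacks.

We apply Lemma 1 to these tests in the order of the edges, which differs from the order in which they are performed. By induction, if $T_i'$ exists then $\pi_1\cdots\pi_i$ is a run. The induction stops if the accepting loop is met, since all later edges are then this loop.

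The trajectory can be in $Y_T$ only at a location $\mathsf V(c,v_*)$. It first enters such a location at a time $T_i'+1$ with $\mathrm{end}\,\pi_i=v_*$. This proves (a).

For (b), suppose that there were only finitely many times $T_i$. Then $f(t)=O(\mu^t)$, whereas $g(t)=g_0\lambda^t$, which contradicts $g\le f$. So all $T_i$ and $T_i'$ exist, and $\pi_1\pi_2\cdots$ is an infinite run. ∎

### 3.4. From runs to safe trajectories

The next lemma contains the mechanism that compensates for the contraction.

**Lemma 4.** *There is an integer $C_0$, depending only on the machine and on $\lambda,\mu$, with the following property. Suppose an infinite run from $(v_\iota,w)$ has a $(K,\Theta)$-certificate. Then some trajectory from $\xi(w,2^{-C_0K})$ with first mode $p_\iota$ remains in $Y_S$, and its paths $\pi_1,\pi_2,\dots$ form this run. If $\Theta=1$, the trajectory remains in $\mathrm{Cont}_\varepsilon(Y_S)$ for $\varepsilon=2^{-C_0K}$.*

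**Proof.** Cut the run into paths $\pi_1,\pi_2,\dots$ of $2R$ edges. Let $\ell$ be the least non-negative integer with $\lambda^{\ell/R}\le\Theta^{-2R}$, so that $\ell=0$ if $\Theta=1$. For a large constant integer $C_1$, set
$$L_i=C_1K+(i-1)\ell,\qquad T_0=0,\qquad T_i=T_{i-1}+L_i.$$

*Schedule.* Put $\alpha_0=1$. Given $\alpha_{i-1}$, let $\Delta_i$ be the largest integer for which
$$\alpha_i:=\alpha_{i-1}\lambda^{L_i}\omega^{R\Delta_i}\le1.$$
Then $\omega^{-R}<\alpha_i\le1$ for all $i$. Since $\lambda=\omega^{-\gamma}$, it follows that
$$|\Delta_i-\gamma L_i/R|<1.\tag{9}$$
We have $0<\gamma/R<1$, so for large $C_1$ we get $2\le\Delta_i\le L_i-2\le L_{i+1}-2$. Using the loops, we can therefore be at $\mathsf E(i,\pi_i)$ at time $T_i$ and at $\mathsf O(i,\pi_i)$ at time $T_i+\Delta_i$.

For $0\le j\le2R$, define the amplitudes
$$\alpha_{i,j}=\alpha_{i-1}\lambda^{L_i}\omega^{\lceil j/2\rceil\Delta_i}.$$
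They are at most $\alpha_{i,2R}=\alpha_i\le1$. By (9),
$$\alpha_{i,j}\ge\omega^{-R-1}\lambda^{L_i}\lambda^{-L_i/R}\qquad\text{for }j\ge1.\tag{10}$$

*Loading.* Let $\nu\in\{\lambda,\mu\}$ and $a\in[0,1]$. The greedy expansion [19] gives digits $d_0,\dots,d_{L_i-2}\in\{0,\dots,D\}$ such that
$$0\le a-\sum_md_m\nu^m<\nu^{L_i-2}.$$
Feed these digits, ending with $d_0$, to a coordinate of bank $i$ with factor $\nu$ during the last $L_i-1$ steps before $T_i$. Use no digits in the first step of the round. The old content of the coordinate contributes at most $\bar D\nu^{L_i}$. So at time $T_i$ the coordinate is within $(\bar D+\mu^{-2})\lambda^{L_i}$ of $a$.

Do this for all coordinates of bank $i$ simultaneously. By (10), we obtain for $1\le j\le2R$
$$X_{i,j}(T_i)=\alpha_{i,j}\,\tilde y^{\,t},\qquad t=2R(i-1)+j,\qquad\|\tilde y^{\,t}-y^t\|_\infty\le C_2\lambda^{L_i/R},\tag{11}$$
where $C_2=(\bar D+\mu^{-2})\omega^{R+1}$. Set $\tilde y^{\,0}=y^0$. The first equality in (11) then holds for $j=0$ as well, because $X_{i-1,2R}$ is multiplied by $\lambda^{L_i}$ between $T_{i-1}$ and $T_i$.

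Let $C_3$ bound the sum of the absolute values of the coefficients of each form $\phi$. Choose $C_1$ so large that
$$C_2C_3\lambda^{C_1K/R}\le2^{-K-1}(2B)^{-2R}\qquad\text{for all }K\ge1.$$
Then $C_3$ times the error in round $i$ is at most $2^{-K-1}\Theta^{-2Ri}$. Apart from the exact record $\tilde y^{\,0}$, the records $\tilde y^{\,t}$ and $\tilde y^{\,t+1}$ are loaded in rounds $i$ with $2Ri\ge t$. Hence
$$\phi(\tilde y^{\,t},\tilde y^{\,t+1})\ge2^{-K-1}\Theta^{-t}\qquad\text{for }\phi\in\Phi_{e_t}.\tag{12}$$

*Tests.* If $j$ is even, the registers $X_{i,j-1}$ and $X_{i,j}$ have equal amplitudes at time $T_i$. If $j$ is odd, they have equal amplitudes at time $T_i+\Delta_i$, because
$$\alpha_{i,j}\,\mu^{\Delta_i}=\alpha_{i,j-1}\,\omega^{\Delta_i}\mu^{\Delta_i}=\alpha_{i,j-1}\,\lambda^{\Delta_i}.$$
So the amplitudes agree exactly when the corresponding test is active, and their common value is at least $\omega^{-R}\lambda^{2L_i}$. By linearity and (12), the active inequalities (8) for edge $e_t$ hold with slack at least
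$$\omega^{-R}\lambda^{2L_i}\,2^{-K-1}\Theta^{-t}.\tag{13}$$

*Remaining constraints.* Increase $C_1$ so that $\lambda^{C_1}\le\mu^\ell$, and take $C_0$ with $2^{-C_0}\le\mu^{C_1}/2$. On $[T_{i-1},T_i]$ we have $f\ge\mu^{L_i}$ and
$$g\le2^{-C_0K}\lambda^{(i-1)C_1K}\le\tfrac12\mu^{L_i}.$$
Thus $f-g\ge\mu^{L_i}/2$. The other inequalities in (7), and the inactive inequalities (8), hold with constant positive slack.

If $\Theta=1$, then $L_i=C_1K$ for all $i$. By (13), all slacks are then at least $2^{-O(K)}$, uniformly in time. Since $Y_S$ is defined by finitely many fixed inequalities, increasing $C_0$ gives the last assertion. ∎

**Proof of Theorem 2.** Take a machine with property (M). Choose $K=C'k$, with the integer $C'$ so large that Lemma 2(a) applies to every run on an input of length $k$ that reaches $v_*$. Put $\xi(w)=\xi(w,2^{-C_0K})$ and $C=C_0C'$.

For $\iota=\mathcal L(w)$, Lemmas 2(a) and 4 give a trajectory in $\mathrm{Cont}_\varepsilon(Y_S)$ that visits some location $\mathsf V(c,v_*)$. There $\sigma\le3$, so the state lies in $\mathrm{Cont}_\varepsilon(Y_T)$. This is item 1.

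For $\iota\ne\mathcal L(w)$, no run reaches $v_*$ and no run is infinite. So Lemma 3 gives item 2. Item 3 and the rationality statement follow from the construction. ∎

## 4. Limits of Complexity Reduction

We now derive bounds on controllers from (2). We apply Theorem 2 to a universal language, so that a single plant serves for all these bounds.

Let $\mathcal U$ consist of the words $\langle N\rangle1^s0w$ such that $N$ accepts $w$ using at most $s+|w|$ cells. Here $\langle N\rangle$ is a self-delimiting code of a nondeterministic one-tape Turing machine over a fixed alphabet. Then $\mathcal U\in\mathrm{NLINSPACE}$. For every $\mathcal L\in\mathrm{PSPACE}$ there are words $\varpi_k$, of length polynomial in $k$, such that
$$\mathcal L(w)=\mathcal U(\varpi_kw)\qquad\text{for all }w\in\{0,1\}^k.\tag{14}$$
If $\mathcal L\in\mathrm{NLINSPACE}$, the length of $\varpi_k$ can be taken to be $O(k)$. Let $\Sigma^*,Y_S^*,Y_T^*$ be given by Theorem 2 for $\mathcal U$.

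### 4.1. Arbitrary representations

**Theorem 3.** *Let $0<\mu<\lambda<1$ be rational. The following statements are equivalent.*

1. *For every rational contracting switched affine system and every rational polytope, $\mathrm{size}(\varepsilon)\le(\log(1/\varepsilon))^{O(1)}$ as $\varepsilon\to0$.*
2. *This bound holds for $(\Sigma^*,Y_S^*)$.*
3. $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

*The equivalence also holds with the bound $\varepsilon^{-o(1)}$ in statements 1 and 2, when statement 3 is replaced by: every language in NLINSPACE has circuits of size $2^{o(k)}$.*

**Proof.** Statement 1 implies statement 2, since $\Sigma^*$ and $Y_S^*$ are rational.

Assume statement 2 and let $\mathcal L\in\mathrm{PSPACE}$. Put $k'=|\varpi_k|+k$, and take a smallest circuit for a $2^{-Ck'}$-complete controller. On the states $\xi(\varpi_kw)$, each input of the circuit is either a constant or one bit of $w$. By (2) and (14), its output determines $\mathcal L(w)$. So $\mathcal L$ has circuits of size $\mathrm{size}(2^{-Ck'})+O(k)$. This gives statement 3. It also gives the second version, for which $k'=O(k)$.

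Finally, assume statement 3 and take $k=\lceil\log_2(1/\varepsilon)\rceil$. The controller of Theorem 1 is $\varepsilon$-complete. It is described by a language in $\mathrm{NLINSPACE}\subseteq\mathrm{PSPACE}$ on inputs of length $O(k)$. This gives statement 1 in both versions. ∎

**Remark 1.** Only the first decision of the controller is used in (2). The lower bounds therefore also apply to controllers with an internal state, provided that its initial value does not depend on the state of the plant. They apply to the reachability specification $(Y_S^*,Y_T^*)$ as well, and they do not require $\lambda,\mu$ to be rational.

### 4.2. Decision trees and decision diagrams

For trees and ordered diagrams, as used in [2, 3, 4], no complexity assumption is needed.

**Theorem 4.** *For all $0<\mu<\lambda<1$ there is $\beta>0$ such that the following holds for all sufficiently small $\varepsilon>0$. Let $\mathcal C$ be an $\varepsilon$-complete controller for $\Sigma^*$ and for either $Y_S^*$ or $(Y_S^*,Y_T^*)$.*

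1. *A decision tree for $\mathcal C$ that tests signs of real polynomials of degree at most $d$ in the state has at least $\varepsilon^{-\beta}/d$ nodes.*
2. *An ordered binary or algebraic decision diagram computing $\mathcal C$ from binary digits of the state has at least $\varepsilon^{-\beta}$ nodes, for every order of the variables.*

**Proof.** Fix $\mathcal L\in\mathrm{NLINSPACE}$. By (2) and (14), there is $c>0$ such that, for $k=\lfloor c\log_2(1/\varepsilon)\rfloor$,
$$\mathcal C(\xi(\varpi_kw))=p_{\mathcal L(w)}\qquad\text{for all }w\in\{0,1\}^k.$$

For item 1, let $\mathcal L(w)$ be the last bit of $w$. By (1), the points $\xi(\varpi_kw)$ lie on a line, in lexicographic order. Pairs of words that differ only in the last bit give $2^{k-1}$ disjoint segments, and $\mathcal C$ takes different values at the two ends of each. Each segment therefore contains a root of a tested polynomial that does not vanish identically on the line. Each node accounts for at most $d$ such roots.

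For item 2, let $\mathcal L(w)=w_j$, where $j=w_1+\dots+w_k$ and $w_0=0$. Bryant [20] proved that every ordered binary decision diagram for this function has $2^{\Omega(k)}$ nodes, whatever the variable order. Fixing the constant digits and relabeling the leaves turns a diagram for $\mathcal C$ into one for $\mathcal L$ without adding nodes. ∎

### 4.3. Exact synthesis and the number of time constants

**Theorem 5.** *For all $0<\mu<\lambda<1$ there are a $(\lambda,\mu)$-system of dimension $30R+5$ and a polytope $Y_S$ for which membership of rational points in $\mathrm{Viab}(Y_S)$ is undecidable. The data are rational if $\lambda$ and $\mu$ are.*

**Proof.** Take a machine in which $v_1$ has no outgoing edge, and which has an infinite run from $(v_0,w)$ exactly when a fixed universal Turing machine does not halt on $w$. Define $K$ by $2^K=8B^{|w|+3}$. By Lemmas 2(b), 3 and 4, the point $\xi(w,2^{-C_0K})$ is viable exactly when this infinite run exists. The point is rational and computable from $w$. ∎

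The lower bounds above hold however close $\mu$ is to $\lambda$, at the cost of a larger dimension. They can fail when $\mu=\lambda$. The next result adapts the idea behind the determinization of discounted-sum automata with an integral discount factor [21].

**Theorem 6.** *Let $x^+=x/q+b_p$, where $q\ge2$ is an integer and the $b_p$ are rational, and let $Y_S$ be a rational polytope. Then membership of rational points in $\mathrm{Viab}(Y_S)$ is decidable. Moreover, one finite decision tree with affine tests is $\varepsilon$-complete for $Y_S$ for every $\varepsilon\ge0$.*

**Proof.** Write $Y_S=\{x\mid z_i(x)\ge0\ \forall i\}$, with rational affine functions $z_i$. Then $z_i^+=z_i/q+e_{p,i}$, with $e_{p,i}$ rational. After multiplying the $z_i$ by a positive integer, all $e_{p,i}$ are integers. Hence
$$\lfloor z_i^+\rfloor=\big\lfloor\lfloor z_i\rfloor/q\big\rfloor+e_{p,i}.$$
The vector $(\lfloor z_i\rfloor)_i$ thus evolves autonomously. It determines whether $x\in Y_S$, and it takes finitely many values on $Y_S$. It suffices to solve the safety problem on this finite system, whose state is identified by finitely many affine tests. ∎

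## 5. Systems with Disturbances

The proof of Theorem 2 uses the exact position of the facets (8), and we do not claim that it survives their perturbation. In this section we show that, in the presence of disturbances, hardness can hold for an open set of specifications.

Consider $x^+=A_px+b_p+d$, where $d\in\mathcal D$ is chosen after $p$. The *robust kernel* of $Y$ is the set of states from which some strategy keeps the state in $Y$ for all disturbances. A controller is *robustly $\varepsilon$-complete* if it keeps the state in $Y$, for all disturbances, from every point of the robust kernel of $\mathrm{Cont}_\varepsilon(Y)$.

**Theorem 7.** *Let $\mathcal D=[-3,3]^5\times\{0\}^{10}$. There are a rational contracting switched affine system on $\mathbb R^{15}$, with disturbances in $\mathcal D$, and a non-empty open set $\Omega\subset\mathbb R^{30}$ such that the following holds for every box $Y$ whose vector of bounds lies in $\Omega$.*

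1. *For every word $w$ there is a state at which the decision of every robustly $2^{-\mathrm{poly}(|w|)}$-complete controller determines $\mathcal U(w)$. If there are digital robustly $\varepsilon$-complete controllers of size $(\log(1/\varepsilon))^{O(1)}$, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*
2. *If the bounds of $Y$ are rational, membership of rational points in its robust kernel is undecidable.*

In the proof, the disturbance supplies the new stack codes, and the controller may object if a supplied value is too large. All objections are decided by the same facet of the box. Moving that facet only translates the encoding.

**Proof.** *The machine.* We now allow *universal* vertices, each with exactly two outgoing edges, both labeled skip. An opponent chooses the edge at these vertices. A player chooses an enabled edge at all other vertices, and loses if there is none. The player wins all infinite plays, including those that reach $v_*$.

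We use a machine with two non-universal starting vertices, $v_{\rm a}$ and $v_{\rm b}$.

- Two skip edges leave $v_{\rm a}$, numbered $0$ and $1$. On input $w$, the player can win after edge $\iota$ exactly when $\iota=\mathcal U(w)$. Every play stops or reaches $v_*$ within polynomially many steps. This is possible because $\mathcal U$ and its complement are in alternating polynomial time.
- From $v_{\rm b}$, the player can win exactly when a fixed universal Turing machine does not halt on $w$.

*Monotone updates.* We use the standard doubling of variables that makes a map order-preserving. For an edge $e$, let $G_e:\mathbb R^4\to\mathbb R^4$ act on the $i$-th pair of coordinates by
$$(a,a')\mapsto\Big(\tfrac{B+m_i}2a+\tfrac{B-m_i}2a'+o_i,\ \ \tfrac{B-m_i}2a+\tfrac{B+m_i}2a'-o_i\Big).$$
This map preserves the componentwise order, and $G_e(\bar y+t\mathbf 1)=G_e(\bar y)+Bt\mathbf 1$. For any real $\theta$ and any run $e_0e_1\cdots$, the vectors
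$$y_t^*=(s_1^t,-s_1^t,s_2^t,-s_2^t)-\frac\theta{B-1}\mathbf 1$$
therefore satisfy
$$y_{t+1}^*=G_{e_t}(y_t^*)+\theta\mathbf 1.\tag{15}$$

*The system.* The locations are $v_{\rm a}$, $v_{\rm b}$, the edges of the machine, and a final location $\mathsf H$. We identify them with distinct integers. The *head* of an edge is its end vertex, and the head of a starting vertex is that vertex. Each mode has an arc $l\to l'$ and is of one of three kinds:

- a *move* $l\to e$, where the edge $e$ leaves the head of $l$;
- an *objection* $e\to\mathsf H$, with an index $j\in\{1,2,3,4\}$;
- a *rest* $l\to\mathsf H$, where $l=\mathsf H$ or the head of $l$ is $v_*$.

The state is $(y,z,\sigma,\chi_0,\dots,\chi_3)$, with $y,z\in\mathbb R^5$. A bar denotes the first four coordinates of $y$ or $z$. With $\kappa=1/(120B)$, the dynamics are
$$y^+=-\kappa z+d,\qquad z^+=\kappa y,\qquad\sigma^+=\kappa(\sigma-l)+l',\qquad\chi_j^+=\kappa\chi_j+\psi_j,$$
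where $d\in[-3,3]^5$. Always $\psi_3=\sigma-l$. We set $\psi_0=0$ and $\psi_1=\psi_2=-1$, with the following exceptions:

- For a move along $\mathrm{pop}_i(a)$, we set $\psi_1=By_{2i-1}-2a-\frac32$ and $\psi_2=By_{2i}+2a-\frac12$.
- For moves along the two edges leaving a universal vertex, we set $\psi_1=y_5-\frac12$ and $\psi_1=-y_5-\frac12$, respectively.
- For the objection from $e$ with index $j$, we set $\psi_0=1+(G_e(\bar z/\kappa)-\bar y)_j$.

Each $A_p$ is block triangular, and its two diagonal blocks are $\kappa$ times orthogonal matrices. The system is therefore contracting for a Euclidean norm that gives small weight to $\chi$.

The initial state for input $w$ has $y=(y_0^*,0)$, $z=0$, $\sigma\in\{v_{\rm a},v_{\rm b}\}$ and $\chi=(0,-1,-1,0)$. For $|\theta|<1/100$, all trajectories from such states satisfy $\|y\|_\infty\le4$ and $\|z\|_\infty\le4\kappa$. Hence $|\psi_1|,|\psi_2|\le6B$ and
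$$\kappa|\chi_1|\le\tfrac1{10},\qquad\kappa|\chi_2|\le\tfrac1{10}.\tag{16}$$
The disturbance can place $y^+$ anywhere in $[-2,2]^5$. By contraction, all coordinates along these trajectories are bounded in absolute value by a constant $M$.

*The boxes.* The open set $\Omega$ is defined by the following conditions:

- The upper bound of $\chi_0$ is $1-\theta$, with $|\theta|<1/100$.
- The upper bounds of $\chi_1$ and $\chi_2$ lie in $(-\frac1{10},\frac1{10})$.
- The two bounds of $\chi_3$ lie in $(-\frac34,-\frac14)$ and $(\frac14,\frac34)$.
- All other upper bounds exceed $M+1$, and all other lower bounds are below $-M-1$.

The constraint on $\chi_3$ forces a safe trajectory to follow the arcs, and then $\chi_3$ remains zero. Until an objection is made, $\chi_0=0$. An objection with index $j$ at time $t\ge1$ yields $\chi_0^+\le1-\theta-\varepsilon$ if and only if
$$\bar y_j(t)\ge G_{e_{t-1}}(\bar y(t-1))_j+\theta+\varepsilon.\tag{17}$$

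*If the player can win.* Take $\varepsilon=0$, or take $\varepsilon\le B^{-T-1}/50$ if the player can force $v_*$ within $T$ steps. The controller objects as soon as (17) holds for some $j$. It rests forever after an objection or after reaching $v_*$. Otherwise it follows the player's winning strategy. At a universal vertex it takes an edge with $\psi_1\le-\frac12$, and such an edge always exists.

As long as (17) fails for all $j$, monotonicity and (15) give by induction
$$\bar y(t)\le y_t^*+\varepsilon(B^t-1)\mathbf 1.$$
By (3), every mode selected then has $\psi_1,\psi_2\le-\frac12+\frac1{25}$. By (16), $\chi_1^+,\chi_2^+\le-0.36$. The objection, if any, is safe with margin $\varepsilon$ by (17), and afterwards $\chi_0\le2\kappa$. So the initial state is in the robust kernel of $\mathrm{Cont}_\varepsilon(Y)$.

*If the opponent can win.* This case includes the situation after a wrong first move. Since the game is finitely branching, the opponent can win within some number $T$ of steps. Choose $\varrho>0$ with $B\varrho(B+1)^T\le1/50$. For $t\ge1$, let the disturbance set
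$$\bar y(t)=y_t^*-\varrho(B+1)^t\mathbf 1.$$
At a universal vertex, let it also choose $y_5=\pm1$ so that the edge rejected by the opponent has $\psi_1=\frac12$.

By (15), inequality (17) with $\varepsilon=0$ fails for all $j$, so every objection leaves $Y$. By (3) and (16), a move along a disabled or rejected edge gives $\max(\chi_1^+,\chi_2^+)\ge0.36$, and also leaves $Y$. A safe trajectory would therefore follow a play consistent with the opponent's strategy. Such a play stops, and then every mode leaves $Y$.

*Conclusion.* Starting from $v_{\rm b}$ with $\varepsilon=0$ gives item 2, because the initial state is rational and computable from $w$ when $\theta$ is rational.

Starting from $v_{\rm a}$, every robustly $2^{-\mathrm{poly}(|w|)}$-complete controller must move along edge $\mathcal U(w)$. For words of length $k$, the only coordinates of the initial state that depend on $w$ are $\pm s(w)-\theta/(B-1)$. Since $s(w)$ is a multiple of $B^{-k-1}$, their digits of weight less than $B^{-k-1}$ do not depend on $w$. Their other digits are computed from $w$ by adders with hard-wired constants. Controllers of polylogarithmic size thus give polynomial-size circuits for $\mathcal U$, and (14) completes the proof of item 1. ∎

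## 6. Example

We illustrate the schedule of Lemma 4 for $\lambda=1/2$ and $\mu=1/8$. Here $\gamma=1/2$ and $R=1$, so the dimension is $35$. For rounds of constant even length $L$, we get $\Delta_i=L/2$ and $\alpha_i=1$. The amplitudes are as follows, with those being compared shown in bold.

| Time | Old slow register $X_{i,0}$ | Fast register $X_{i,1}$ | New slow register $X_{i,2}$ |
|---|---|---|---|
| $T_i-L$ | $1$ | loading starts | loading starts |
| $T_i$ | $2^{-L}$ | $\mathbf 1$ | $\mathbf 1$ |
| $T_i+L/2$ | $\mathbf{2^{-3L/2}}$ | $\mathbf{2^{-3L/2}}$ | $2^{-L/2}$ |

At time $T_i$, the controller has committed itself to two new records, which are checked against each other. The fast register then decays to the level of the old one, and the commitment is checked against the past. The computation advances by two steps and the amplitude is restored to $1$, although every coordinate of the plant contracts at every step.

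No arithmetic relation between $\lambda$ and $\mu$ is needed. For instance, with the heater off, the two-room model of [2] has decay rates close to $0.0041$ and $0.104$. These also give $R=1$, for every sampling period. Theorems 2, 4 and 5 thus apply to 35 first-order lags with the time constants of that model. They make no statement about the planar model itself.

## 7. Conclusion

Incremental stability guarantees finite symbolic models, but it guarantees small and fast controllers only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. For rational contracting affine systems with polytopic safety specifications, this condition is also sufficient. Decoupled first-order lags with any two distinct time constants already realize the worst case. With disturbances and mode-dependent matrices, the obstruction can persist on an open set of safe boxes.

Our systems have many modes, and we have not optimized their dimension or the exponent $\beta$. It would be useful to know the least dimension in which the obstruction appears. We also leave open the case of a single contraction factor that is not the reciprocal of an integer.
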